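\documentclass[onecolumn,notitlepage,amssymb,amsmath,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Worst-case dimension of deterministic mean-field models\\
for a population of stochastic map neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many collective variables are needed to predict the response of a population of Courbage--Nekorkin--Vdovin map neurons to every admissible stimulus. The population is infinite, has electrical coupling of unit strength, and is subject to bounded symmetric noise of small intensity $\sigma$. Admissible stimuli are bounded and keep the neurons in a range where both branches of the coupled map contract. We prescribe the sum of mean field and stimulus, which removes the instability of the mean field. Without the threshold term, the five-variable Gaussian closure then has error $O(\sigma^4)$ for all times. For any threshold jump $0<\beta\le0.4$ and large $T$, the least number of continuous variables that determine the mean potential over $T$ steps, with a fixed error below $\beta/2$, lies between constant multiples of $\min(T,\sigma^{-\alpha})$ and $\min(T,\sigma^{-2})$, for some $\alpha>0$. Hence for $T\le\sigma^{-\alpha}$ no continuous deterministic reduction improves on recording the whole stimulus by more than a constant factor. With too few variables, two indistinguishable states can be made to respond in an all-or-none fashion, and under prescribed currents this takes three steps. A lower bound of the same order holds for the number of bits used by discontinuous models. The lower bounds are asymptotic and rely on specially designed stimuli.
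\end{abstract}

\maketitle

Models of large-scale brain activity treat a neuronal population as a single unit described by a few collective variables. Such a unit is meant to be connected to other units, so it has to reproduce the response of the population to inputs that are not known in advance. Exact reductions exist for special phase models \cite{OA08,MPR15}. In other cases one truncates a hierarchy of moments or cumulants \cite{LGNS04,ZSSN05,K15}, or learns the reduced equations from data \cite{BEMD26}. Truncation looks safest when the neurons are identical, the coupling is strong and the noise is weak. The population should then form a narrow cloud, and one expects any remaining error to be curable by a few more variables.

Franovi\'c, Maslennikov, Ba\v{c}i\'c and Nekorkin \cite{FMBN17} applied this approach to the map neuron of \cite{NV07,CNV07}, which combines a cubic nonlinearity, a slow recovery variable and a jump of size $\beta$ at a threshold. Their five-variable Gaussian model reproduces numerically the collective regimes, the phase response curves and many responses to pulses, though it fails for some pulses at larger $\beta$. They had no way of deciding its validity in advance, and left open to what extent a low-dimensional deterministic model can capture the stimulus-response relationship.

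Here we answer the worst-case form of this question for all deterministic reductions at once. We use the neuron and the unit coupling of \cite{FMBN17}, the thermodynamic limit, and weak, bounded, symmetric noise of intensity $\sigma$. Stimuli are bounded and confine the neurons to a range where each branch of the coupled map contracts. When the sum of mean field and stimulus is prescribed, we prove that $(i)$ for $\beta=0$ the Gaussian closure is accurate to $O(\sigma^4)$ for all times; $(ii)$ for $0<\beta\le0.4$, a fixed error below $\beta/2$ over a long horizon $T$ requires at least a constant times $\min(T,\sigma^{-\alpha})$ continuous variables, or as many bits, where $\alpha>0$; $(iii)$ the number of variables in $(ii)$ has the optimal order for $T\le\sigma^{-\alpha}$, and $O(\sigma^{-2})$ variables determine the response on any horizon. We also show that under prescribed currents a model with too few continuous variables already fails at a three-step forecast.

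The closest earlier results concern attractors of unforced populations. For smooth, strongly coupled noisy maps, De Monte \emph{et al.} \cite{DM04,DM05} developed an expansion in order parameters and found numerically that low truncations are accurate. For weakly coupled chaotic maps, Shibata, Chawanya and Kaneko \cite{SCK99} gave numerical and heuristic evidence for a Lyapunov dimension of order $\log(1/\sigma)$. Rigorous work has treated the kinetic limit and its equilibria \cite{T22,TT26}, and the concentration of strongly coupled FitzHugh--Nagumo neurons \cite{B22}. It is also known that discontinuities can defeat linear stability \cite{CT05}, and that planar piecewise contractions can have positive entropy \cite{KR06}. In realization theory, rank conditions exclude exact smooth models of finite dimension; see \cite{E26} for a recent example. We know of no earlier lower bound that applies, at a fixed error, to every deterministic reduction of a strongly coupled neuronal population.

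Three ideas in the proof are borrowed: storing digits in a planar piecewise affine map \cite{M90}, bounding the dimension of continuous encodings topologically \cite{DHM89}, and bounding deterministic memory by means of a code \cite{AMS99}. The main new step is a stimulus that splits the cloud at the threshold and then reunites the two parts with any prescribed small offset. Repeating it turns each neuron into a register that is refreshed faster than contraction and noise can erase it.

Section \ref{sec:Model} introduces the population and states the results. Section \ref{sec:Split} constructs the splitting stimulus, and Section \ref{sec:Register} builds the register. The lower bounds are proved in Section \ref{sec:Response} and discussed in Section \ref{sec:Summary}. The Appendix contains the upper bounds.

\section{The population model and its reductions} \label{sec:Model}

With an external current $I_n$, the population of \cite{FMBN17} obeys
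\begin{align}
x_{i,n+1}&=x_{i,n}+G(x_{i,n})-\beta H(x_{i,n}-d)-y_{i,n}+c(X_n-x_{i,n})+I_n+\sigma\xi_{i,n},\nonumber\\
y_{i,n+1}&=y_{i,n}+\epsilon(x_{i,n}-J). \label{eq:pop}
\end{align}
Here $X_n$ is the mean of the $N$ potentials $x_{i,n}$, $G(x)=x(x-a)(1-x)$, and $H$ is the Heaviside function with $H(0)=1$. As in \cite{FMBN17}, we set $a=0.1$, $d=0.45$ and $c=1$. The other parameters are fixed anywhere in the range
\begin{equation}
0<\epsilon\le0.01,\qquad 0\le J\le0.3,\qquad 0\le\beta\le0.4. \label{eq:range}
\end{equation}
The $\xi_{i,n}$ are independent, with unit variance and a common density that is even, compactly supported and of bounded variation. Uniform and truncated Gaussian noise are examples. We take bounded noise because sufficiently large kicks send the cubic map to infinity. All neurons start at the equilibrium $(J,G(J))$.

Put $v=-y$ and call $u_n=X_n+I_n$ the \emph{drive}. A single neuron follows
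\begin{equation}
x_{n+1}=G(x_n)-\beta H(x_n-d)+v_n+u_n+\sigma\xi_n,\qquad v_{n+1}=v_n-\epsilon(x_n-J), \label{eq:one}
\end{equation}
with $x_0=J$ and $v_0=-G(J)$. In the thermodynamic limit, the mean potential and the fraction of neurons above threshold are
\[
X_n=E[x_n],\qquad P_n=\mathrm{Prob}(x_n\ge d).
\]
For $n\ge1$ the variable $x_n$ has a density, so an orbit almost surely avoids $x=d$. By bounded convergence, $X_n$, $P_n$ and all moments depend continuously on $u_0,\dots,u_{n-1}$. The same observation, with the law of large numbers and induction on $n$, identifies them as the limits of the averages in \eqref{eq:pop} for $N\to\infty$ at fixed $n$ and $\sigma$. The triangular relation $I_n=u_n-X_n$ is a homeomorphism between drives and currents of a given length.

There are two ways to stimulate the population. One may prescribe the current. Alternatively one may prescribe the drive, by injecting $I_n=u_n-X_n$; we call this the \emph{clamp}. The clamp cuts the feedback through the mean field, so errors of a reduced model cannot be blamed on collective chaos.

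A drive $(u_0,\dots,u_{n-1})$ is \emph{admissible} if all $|u_j|\le U$ and, almost surely, $x_0,\dots,x_n$ lie in
\[
\mathcal S=[-1/4,\,1].
\]
The constant $U$ is fixed and sufficiently large in terms of $\epsilon,J,\beta$. On $\mathcal S$ one has $|G'|\le0.9$. Each branch of \eqref{eq:one} has the Jacobian $A(G'(x))$, where
\[
A(\lambda)=\begin{pmatrix}\lambda&1\\-\epsilon&1\end{pmatrix},\qquad \det A(\lambda)=\lambda+\epsilon .
\]
These matrices contract in a common norm.

\begin{lemma}\label{lem:contr}
There are a Euclidean norm $\|\cdot\|_*$ on $\mathbb R^2$ and $\theta<1$ such that $\|A(\lambda)\|_*\le\theta$ for all $|\lambda|\le0.95$.
\end{lemma}

\begin{proof}
Let $\|(x,v)\|_*^2=(1-2\epsilon)x^2+(v-\epsilon x)^2/\epsilon$ and $(x',v')=A(\lambda)(x,v)$. Expansion gives
\[
\|(x',v')\|_*^2-\|(x,v)\|_*^2=-\epsilon(x'-x)^2-(1-3\epsilon-\lambda^2)x^2-v^2,
\]
and $1-3\epsilon-\lambda^2>0.06$.
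\end{proof}

We now define what counts as a reduction. A \emph{description with $D$ variables} is a sequence of continuous maps $Z_n$ from the admissible drives of length $n$ to $\mathbb R^D$. It has \emph{accuracy $\delta$ on the horizon $T$} if, for all $n\le n'\le T$, some function of $(Z_n,u_n,\dots,u_{n'-1})$ is within $\delta$ of $X_{n'}$ for every admissible drive of length $n'$. Let $\mathcal D(\sigma,T,\delta)$ be the least $D$ for which this is possible.

The maps may depend on $\sigma$, $T$ and all parameters. Any finite list of moments of the population is a description. So is the state of any model
\[
Z_{n+1}=\Phi_n(Z_n,I_n),\qquad \hat X_n=\Psi_n(Z_n)
\]
with continuous $\Phi_n,\Psi_n$. This holds whether the model receives the true current or is placed in the clamp, where $I_n=u_n-\hat X_n$. Cumulant truncations, mixture models and recurrent networks with continuous update rules are thus all covered.

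By the \emph{Gaussian closure} we mean the five equations for the means, variances and covariance obtained by averaging one step of \eqref{eq:one} over a normal law for $(x_n,v_n)$.

\begin{theorem}[Smooth neurons]\label{th:smooth}
Let $\beta=0$ and let $\sigma$ be small. In the clamp, the Gaussian closure satisfies $|\hat X_n-X_n|\le C\sigma^4$ for all admissible drives and all $n$. Under a prescribed current whose drive is admissible, the closure started from the true moments at any time has error at most $C_j\sigma^4$ after $j$ steps.
\end{theorem}

In the next three theorems $0<\beta\le0.4$ and $0<\delta<\beta/2$ are fixed, $\sigma>0$ is sufficiently small, and $T$ is sufficiently large. The constants $\alpha,c_0>0$ depend only on $\epsilon,J,\beta$, and $o(1)$ refers to $\min(T,1/\sigma)\to\infty$.

\begin{theorem}[Number of variables]\label{th:dim}
One has
\begin{equation}
c_0\min(T,\sigma^{-\alpha})\le\mathcal D(\sigma,T,\delta)\le\min\big(T,\,C(\delta\sigma)^{-2}\big). \label{eq:main}
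\end{equation}
\end{theorem}

The lower bound is a consequence of the following stronger statement.

\begin{theorem}[All-or-none responses]\label{th:aon}
For every description with $D\le c_0\min(T,\sigma^{-\alpha})$ variables, there are $n\le T-4$ and two admissible drives of length $n$ that have the same $Z_n$ and both of the following properties.
\begin{itemize}
\item[(a)] Under a common admissible continuation of the drive, at some time $n'<T$ one population has $P_{n'}=1$ and the other has $P_{n'}=0$. One step later their mean potentials differ by $\beta+o(1)$.
\item[(b)] Under a common continuation of the current, admissible for both, one population has $P_{n+3}=1$ and the other has $P_{n+3}=0$. Their mean potentials differ by at least $\beta/4$ at time $n+3$ or $n+4$.
\end{itemize}
\end{theorem}

For example, the two populations can be made to share all cumulants up to order $j$, whenever $j(j+3)/2\le c_0\min(T,\sigma^{-\alpha})$. Without continuity a single real number can encode the entire drive, so for discontinuous models we count bits.

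\begin{theorem}[Number of bits]\label{th:bits}
There is $c_1>0$, depending also on $\delta$, such that no sequence of maps $Z_n$, continuous or not, each taking fewer than $2^{c_1\min(T,\sigma^{-\alpha})}$ values, has accuracy $\delta$ on the horizon $T$.
\end{theorem}

\section{Splitting and reuniting the population} \label{sec:Split}

Until the Appendix we assume $\beta>0$. Vectors carry the maximum norm $|\cdot|$, and matrices the induced norm. We consider a small cloud around the threshold point $z_d=(d,v_0)$ and write the state of a neuron as $z_d+\zeta$, with $\zeta=(\zeta^x,\zeta^v)$. The threshold tears the cloud into two parts a distance $\beta$ apart. The next lemma brings them back with independently chosen offsets.

\begin{lemma}\label{lem:switch}
There are an integer $L$, invertible lower triangular matrices $M_0,M_1$ of norm at most $1/4$, and a smooth family of drives $u(b)\in\mathbb R^L$, indexed by small $b=(b_0,b_1)\in\mathbb R^2\times\mathbb R^2$, with the following property. For small $\zeta,b,\sigma$ and every realization of the noise, the neuron started at $z_d+\zeta$ keeps its potential in $\mathcal S$ and ends at
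\begin{equation}
z_d+M_h\zeta+b_h+O(|\zeta|^2+|b|^2+\sigma),\qquad h=H(\zeta^x). \label{eq:switch}
\end{equation}
\end{lemma}

The triangular form is essential. It means that, to first order, information kept in $\zeta^v$ does not affect the next encounter with the threshold.

\begin{proof}
We use
\[
G'(x)=\lambda_I-3(x-x_I)^2,\qquad x_I=\tfrac{11}{30},\qquad \lambda_I=\tfrac{91}{300}.
\]
Thus $d=x_I+\frac1{12}$, $G'(d)=\lambda_I-\frac1{48}=0.2825$, and $G'>0$ on $[0.05,0.68]$.

\emph{Step 1: two reference orbits.}
For $h=0,1$, let $(x_n^h,v_n^h)$ be the noiseless orbit from $z_d$ in which the values of $H$ at times $0,1,2,\dots$ are frozen to $h,1-h,0,0,\dots$. We shall check that these are the true values at times $1,\dots,L-1$. Let $\Delta_n$ be orbit $1$ minus orbit $0$, let $\ell_n$ be its first component, and put $m_n=(x_n^0+x_n^1)/2$. Choosing the drive is equivalent to choosing the midpoints $m_1,m_2,\dots$.

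Since $G$ is cubic, its secant slope between the two orbits and its tangent slopes on them are
\begin{equation}
\lambda_n=G'(m_n)-\ell_n^2/4,\qquad G'(x_n^h)=\lambda_n\pm\tfrac12G''(m_n)\ell_n-\tfrac12\ell_n^2, \label{eq:slopes}
\end{equation}
with the upper sign for $h=1$. The difference obeys
\begin{equation}
\Delta_1=(-\beta,0),\qquad \Delta_2=\beta(1-\lambda_1,\epsilon),\qquad \Delta_{n+1}=A(\lambda_n)\Delta_n\quad(n\ge2). \label{eq:Delta}
\end{equation}
As $\ell_n$ depends only on earlier slopes, we may prescribe the $\lambda_n$ successively by taking
\begin{equation}
m_n=x_I\pm\big[(\lambda_I-\lambda_n-\ell_n^2/4)/3\big]^{1/2}, \label{eq:mid}
\end{equation}
provided the radicands are positive. We take the plus sign for $n=1$ and the minus sign afterwards.

Directions are transported by the maps
\[
\varphi_\lambda(p)=\frac{1+\lambda p}{1-\epsilon p}=1+\frac{(\lambda+\epsilon)p}{1-\epsilon p}.
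\]
Indeed,
\begin{equation}
A(\lambda)(p,1)=(1-\epsilon p)\,(\varphi_\lambda(p),1),\qquad
A(\lambda)(1,\epsilon\varphi_\lambda(q))=\frac{\lambda+\epsilon}{1-\epsilon q}\,(1,\epsilon q). \label{eq:proj}
\end{equation}
For $-0.35\le\lambda\le\lambda_I$, the map $\varphi_\lambda$ sends $[0,3/2]$ into itself with Lipschitz constant below $1/2$. Put
\[
f=G'(d)-\beta^2/4,\qquad \mu=f-\frac{\epsilon}{1-f},\qquad p_*=\frac1{1-f}.
\]
Then $0.2425\le f<0.2825$, $0<\mu<f-\epsilon$, $1.32<p_*<1.40$, and $\varphi_\mu(p_*)=p_*$.

\emph{Step 2: making the orbits meet.}
Take a large integer $\tau$ and a number $\nu\in[-0.8,-0.7]$. In Steps 2 and 3, limits refer to $\tau\to\infty$ and are uniform in $\nu$. Set
\[
\lambda_2=\dots=\lambda_{\tau-2}=\mu,\qquad \lambda_{\tau-1}=\nu,\qquad \lambda_\tau=-\epsilon .
\]
Define backwards $q_\tau=1$ and $q_n=\varphi_{\lambda_n}(q_{n+1})$ for $2\le n<\tau$. All $q_n$ lie in $[0,3/2]$, and $q_2\to p_*$. Set $\lambda_1=1-1/q_2$, so that $\lambda_1\to f$. By \eqref{eq:Delta} and \eqref{eq:proj}, $\Delta_n=\ell_n(1,\epsilon q_n)$ for $2\le n\le\tau$. Since $A(-\epsilon)(1,\epsilon)=0$, we obtain
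\[
\Delta_{\tau+1}=0 .
\]
For large $\tau$ we have $0<\ell_2<\min(\beta,0.304)$. The ratio $\ell_{n+1}/\ell_n$ lies in $(0,1/3)$ for $2\le n\le\tau-2$ and in $(-1,0)$ for $n=\tau-1$. In particular $\ell_\tau\ne0$, and $\ell_{\tau-1},\ell_\tau\to0$.

Next we check the positions. At time $1$ the radicand in \eqref{eq:mid} tends to $1/144$, so $m_1\to d$. Hence $x_1^1<d<x_1^0$, and both points lie in $[0.05,0.68]$. For $2\le n\le\tau-2$, the identity $\lambda_I-\mu=\frac1{48}+\frac{\beta^2}4+\frac{\epsilon}{1-f}$ gives
\[
\tfrac1{48}<\lambda_I-\mu-\ell_n^2/4<0.075 .
\]
Therefore $0.207<m_n<0.284$, and both orbits lie in $[0.055,0.436]$. At time $\tau-1$ both are within $o(1)$ of $[-0.24,-0.21]$, and at time $\tau$ within $o(1)$ of $[0.04,0.05]$. So all radicands are positive, the frozen values of $H$ are correct at times $1,\dots,\tau$, and the orbits stay in the interior of $\mathcal S$.

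The tangent slopes lie in $(0,\lambda_I]$ for $n\le\tau-2$ and equal $\nu+o(1)$ for $n=\tau-1$. At time $\tau$ they differ from $-\epsilon$, by \eqref{eq:slopes}, because $G''(m_\tau)>1$ and $\ell_\tau$ is small and nonzero. Thus every Jacobian along either orbit is invertible.

\emph{Step 3: aligning the vertical directions.}
Transport the vector $(0,1)$ along orbit $h$. At time $n$ it is proportional to $(p_n^h,1)$, where $p_0^h=0$ and $p_{n+1}^h=\varphi_{G'(x_n^h)}(p_n^h)$. By \eqref{eq:slopes}, $G'(x_n^h)=\mu+O(3^{-n})$ for $2\le n\le\tau-2$. The contraction of $\varphi_\lambda$ then yields $p_{\tau-1}^h\to p_*$, and so
\[
p_\tau^h\to\frac{1+\nu p_*}{1-\epsilon p_*}.
\]
This limit is negative at $\nu=-0.8$ and positive at $\nu=-0.7$. Using \eqref{eq:slopes} once more,
\[
p_{\tau+1}^1-p_{\tau+1}^0=\frac{\ell_\tau}2\left[(G''(m_\tau)-\ell_\tau)\frac{p_\tau^1}{1-\epsilon p_\tau^1}
+(G''(m_\tau)+\ell_\tau)\frac{p_\tau^0}{1-\epsilon p_\tau^0}\right].
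\]
For large $\tau$ the bracket is continuous in $\nu$ and changes sign. Fix such a $\tau$ and a zero $\nu$. At time $\tau+1$ the two orbits then occupy the same point and carry the same direction $(p,1)$, with $p$ close to $1$.

\emph{Step 4: returning to the threshold.}
Starting at time $\tau+1$, hold the common potential at a value $\eta\in[-0.1,-0.05]$ for $L_1$ steps. There $-0.35\le G'<-0.21$. Then hold it at $x_I$ for $L_2\ge2$ steps, after which $1.3\le p\le1.5$. Spend one further step at
\[
x^\flat=x_I-[(\lambda_I+1/p)/3]^{1/2}\in(-0.24,0).
\]
Since $G'(x^\flat)=-1/p$, this step makes the direction vertical. At the next time, which we call $L$, put the potential at $d$. All these steps have invertible Jacobians. Hence the Jacobian $M_h$ along the whole of orbit $h$ is invertible and lower triangular.

The recovery variable returns to $v_0$ exactly when
\[
\sum_{n\le\tau}(x_n^0-J)+L_1(\eta-J)+L_2(x_I-J)+(x^\flat-J)=0 .
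\]
Recall that $0<x_I-J<1$. For large $L_1$ we can therefore choose $L_2\ge2$ so that the first three terms add up to a number in $[-1,1]$ when $\eta=-0.075$. The left side is continuous in $\eta$ and equals $\pm0.025L_1+O(1)$ at the two ends of its range, so it has a zero. We take $L_1$ so large that also $|M_h|\le1/4$, as Lemma~\ref{lem:contr} allows. This defines a drive $u(0)$ under which both orbits end at $z_d$.

\emph{Step 5: adjusting the endpoints.}
We claim that the map from the drive to the two endpoints has rank four at $u(0)$. Since $m_n\ne x_I$ for $1\le n\le\tau$, we may use $\lambda_1,\dots,\lambda_\tau,m_{\tau+1},\dots,m_L$ as local coordinates. By \eqref{eq:Delta},
\[
\frac{\partial\Delta_{\tau+1}}{\partial\lambda_\tau}=(\ell_\tau,0),\qquad
\frac{\partial\Delta_{\tau+1}}{\partial\lambda_1}=A(-\epsilon)A(\nu)A(\mu)^{\tau-3}(-\beta,0).
\]
The matrix product has rank one. Its range is spanned by $(1,1)$ and its kernel by $\Delta_2$, whose second component is nonzero. So the second derivative displayed is a nonzero multiple of $(1,1)$, and the two are independent. Because $\Delta_{\tau+1}=0$, the corresponding derivatives of $\Delta_L$ are their images under the invertible Jacobians of Step 4. Finally, varying $m_{L-1}$ and $m_L$ keeps $\Delta_L=0$ and moves the common endpoint in the directions $(0,-\epsilon)$ and $(1,0)$. This proves the claim.

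The implicit function theorem gives a smooth $u(b)$ for which orbit $h$ ends at $z_d+b_h$. At times $1,\dots,L-1$ the reference orbits keep a positive distance from $d$ and from the ends of $\mathcal S$. Since the noise is bounded, for small $\zeta,b,\sigma$ the true neuron stays in $\mathcal S$ and has the frozen values of $H$ belonging to $h=H(\zeta^x)$. Its endpoint is then a polynomial in $\zeta$, the drive and the $\sigma\xi_n$. Taylor's formula gives \eqref{eq:switch}.
\end{proof}

The matrices $M_0$ and $M_1$ rescale the two parts of the cloud differently. We remove this difference by sending every neuron through both. Put $B_0=M_1M_0$ and $B_1=M_0M_1$. These matrices are lower triangular, have norm at most $1/16$, and have the \emph{same} nonzero diagonal entries, which we denote by $\kappa_x$ and $\kappa_v$.

\begin{lemma}\label{lem:gate}
Let $R$ be small, $\sigma\le R^2$ and $|b_0|,|b_1|\le R$. There is a drive of length $2L$, continuous in $b$, that keeps every neuron with $|\zeta|\le R$ in $\mathcal S$ and acts on it as
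\begin{equation}
\zeta\mapsto B_h\zeta+b_h+O(R^2),\qquad h=H(\zeta^x). \label{eq:gate}
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:switch} with offset $(R,0)$ on branch $0$ and $(-R,0)$ on branch $1$. Since $|M_h\zeta|\le R/4$, a neuron that took branch $h$ next takes branch $1-h$. Apply the lemma again with offset $b_0-M_1(R,0)$ on branch $1$ and $b_1+M_0(R,0)$ on branch $0$.
\end{proof}

We call this drive a \emph{gate}.

\section{Storage of information in the population} \label{sec:Register}

Let $\Gamma=\max(1/|\kappa_x|,1/|\kappa_v|)\ge16$. For a large integer $r$ put
\[
K=2^r,\qquad s=\Gamma^{-7r},\qquad R=\Gamma^{-5r},\qquad \alpha=\frac{\ln2}{10\ln\Gamma}.
\]
We assume $K\le\sigma^{-\alpha}$, which is equivalent to $\sigma\le R^2$. In this section and the next, $o(\cdot)$ refers to $r\to\infty$.

A neuron has \emph{address} $k\in\{0,\dots,K-1\}$ if
\[
|x-J|\le s/16,\qquad |v-v_0-sk|\le s/16 .
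\]
Initially every neuron has address $0$. Since $G(J)+v_0=0$, one step with the drive $d-st$ takes a neuron with address $k$ to $z_d+\zeta$, where
\begin{equation}
\zeta^x=s(k-t+e),\qquad |e|\le1/4,\qquad |\zeta^v|\le Ks. \label{eq:load}
\end{equation}

An \emph{instruction} $(t,g)$ consists of a real level $t\in[-1,K]$ and an integer shift $g$ with $|g|\le K$. It changes the address $k$ to $k+g$ if $k\ge t+\frac12$, and leaves it unchanged if $k\le t-\frac12$. If $|k-t|<\frac12$, either outcome is allowed. A \emph{program} is a finite list of instructions under which no address can leave $\{0,\dots,K-1\}$.

\begin{lemma}\label{lem:program}
For large $r$, every program of at most $K$ instructions is executed, for every realization of the noise, by an admissible drive of at most $10LK$ steps. The length depends only on the number of instructions. The drive depends only on the program, and is continuous in the levels. The probability that a given instruction applies its shift is continuous in the levels and independent of later levels.
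\end{lemma}

\begin{proof}
Pad the program with instructions of zero shift and divide it into blocks of $r$. We execute a block $(t_j,g_j)$, $0\le j<r$, in $4rL+1$ steps. This gives the stated total length.

To the block append $r$ auxiliary instructions,
\[
g_j=-2^{2r-1-j},\qquad t_j=|g_j|-\tfrac12\qquad(r\le j<2r),
\]
and set $t_{2r}=0$. They strip off the binary digits of the address, starting with the leading one. As each digit is removed from $\zeta^x$, we write it afresh into $\zeta^v$.

Begin with the step \eqref{eq:load} at level $t_0$, and then apply gates numbered $j=0,\dots,2r-1$. In gate $j$, relabel the branches by $\chi=h$ if $\kappa_x^j>0$ and by $\chi=1-h$ otherwise. On branch $\chi$ use the offset
\begin{equation}
b^x=\kappa_x^{j+1}s\,(t_j-t_{j+1}+g_j\chi),\qquad
b^v=\begin{cases}0,&j<r,\\ \kappa_v^{\,j+1-2r}s\,|g_j|\,\chi,&j\ge r.\end{cases} \label{eq:offsets}
\end{equation}
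Let $\zeta_j$ be the displacement before gate $j$. We have $|\zeta_0|\le(K+1)s\le R$, and all offsets are at most $R/2$. By \eqref{eq:gate} and induction, $|\zeta_j|\le R$ for all $j$, so Lemma~\ref{lem:gate} applies throughout.

Let $\chi_j$ be the branches actually taken by a given neuron with initial address $k_0$, and put $k_{j+1}=k_j+g_j\chi_j$. Let $\tilde\zeta_j$ start from $\zeta_0$ and follow \eqref{eq:gate} along the same branches, without the error terms. Since $|B_h|\le1/16$, we have $|\zeta_j-\tilde\zeta_j|=O(R^2)$ uniformly in $j$. By triangularity and \eqref{eq:offsets},
\[
\tilde\zeta_j^x=\kappa_x^js\,(k_j-t_j+e).
\]
Moreover $R^2\le\Gamma^{-r}|\kappa_x|^js$ for $j\le2r$. Hence
\[
\zeta_j^x=\kappa_x^js\,(k_j-t_j+e+o(1)).
\]
As $|e|\le1/4$, it follows that $\chi_j=1$ when $k_j\ge t_j+\frac12$ and $\chi_j=0$ when $k_j\le t_j-\frac12$. Thus $k_r$ is an allowed outcome of the block, $\chi_r,\dots,\chi_{2r-1}$ are its binary digits, and $k_{2r}=0$. In particular $\zeta^x_{2r}=o(s)$.

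The offsets $b^v$ contribute exactly $s\sum_{j\ge r}|g_j|\chi_j=sk_r$ to $\tilde\zeta_{2r}^v$. The other contributions come from $\zeta_0^v$ and from the off-diagonal entries of the $B_h$ acting on the $\tilde\zeta_j^x$. There are $2r+1$ of them, each at most $16^{-2r}(K+1)s$ in modulus. Therefore $\zeta_{2r}^v=sk_r+o(s)$. Lowering the last drive value by $d-J$ leaves the neuron with address $k_r$, ready for the next block. No error is passed on beyond the tolerance in the definition of an address.

The drive values are bounded independently of $r$, and the potentials stay in $\mathcal S$. So the drive is admissible for large $U$. Continuity in the levels follows from Lemma~\ref{lem:gate}. Finally, the probability of $\chi_j=1$ is $P_n$ or $1-P_n$ at the first time $n$ of gate $j$, and the drive before that time involves no later level.
\end{proof}

\section{Response to external stimuli} \label{sec:Response}

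Let $K$ be the largest power of two with $K\le\min(T/(21L),\sigma^{-\alpha})$, and put $c_0=1/(100L)$. Then $K\ge\min(T,\sigma^{-\alpha})/(42L)$. For large $K$, the inequality $D\le c_0\min(T,\sigma^{-\alpha})$ therefore implies $D\le K-5$. We use two programs.

\emph{Writing.} Given $\phi_0,\dots,\phi_{K-2}\in[0,1]$, apply to the initial population the instructions
\begin{equation}
(k-\tfrac12+\phi_k,\;1),\qquad k=0,\dots,K-2. \label{eq:write}
\end{equation}
Before instruction $k$ all addresses are at most $k$, and only the neurons at $k$ can move. All of them move if $\phi_k=0$, and none if $\phi_k=1$. By Lemma~\ref{lem:program} and the intermediate value theorem, successive choices of the $\phi_k$ produce any prescribed probability distribution of addresses. Writing ends at a time $n\le10LK$ that does not depend on the $\phi_k$.

\emph{Reading.} Suppose that the addresses $0$ and $1$ are empty, and let $S\subset\{2,\dots,K-1\}$. Apply the instructions
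\[
(k-\tfrac12,\;\mathbf 1_S(k)-k),\qquad k=K-1,K-2,\dots,2.
\]
They send the neurons with addresses in $S$ to $1$ and all others to $0$. Then take the step \eqref{eq:load} with $t=\frac12$, arriving at a time $n'$, and one more step with the drive $d$. These steps are admissible, $n'+1\le20LK+2\le T$, and
\begin{equation}
P_{n'}=\text{the mass written in }S,\qquad X_{n'+1}=G(d)+v_0+d-\beta P_{n'}+o(1). \label{eq:read}
\end{equation}
The reading drive depends on $S$, but not on what was written.

We also need the topological Radon theorem \cite{BB79}: every continuous map from a simplex with at least $j+2$ vertices to $\mathbb R^j$ takes the same value at two points that lie in disjoint faces.

\begin{proof}[Proof of Theorem~\ref{th:aon}]
Let $w$ range over the simplex of probability vectors on $\{0,\dots,K-1\}$ with $w_0=w_1=0$. Run \eqref{eq:write} with $\phi_k=w_k/\max_jw_j$. Every final address then lies in the support of $w$. Indeed, if $w_k=0$ and $k\le K-2$, no neuron stays at $k$. If $w_{K-1}=0$, then $\phi_k=1$ for some $k\le K-2$, and no neuron gets beyond $k$.

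The map $w\mapsto(Z_n,X_n)\in\mathbb R^{D+1}$ is continuous, and the simplex has $K-2\ge D+3$ vertices. Radon's theorem gives $w,w'$ with disjoint supports and equal values of $Z_n$ and $X_n$. Reading the support of $w$ and using \eqref{eq:read} proves (a).

For (b), mark the second population by primes. Some address has mass at least $1/K$ in the first population and mass zero in the second. Hence, for a half-integer $t$ adjacent to it, the masses above $t$ differ by at least $1/(2K)$. Since $X_n=X_n'$, a single current $I_n$ gives the drive $d-st$ in both populations. By \eqref{eq:load}, both are then within $O(Ks)$ of $z_d$, and
\[
\gamma=\beta\,|P_{n+1}-P'_{n+1}|\in[\beta/(2K),\,\beta].
\]

Let $m\in(0.04,0.08)$ solve $G'(m)=\beta^2/4$. By \eqref{eq:slopes}, $G(m+\beta/2)=G(m-\beta/2)$, and both points lie in the interior of $\mathcal S$, below $d$. Choose $I_{n+1}$ so that at time $n+2$ every potential in either population is within $O(Ks)$ of one of these two points. At that time all recovery variables agree up to $O(Ks)$, while $|X_{n+2}-X'_{n+2}|=\gamma+O(Ks)$.

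At time $n+3$ the potentials in each population therefore agree up to $O(Ks)$, and the two populations are a distance $\gamma+O(Ks)$ apart. Since $K^2s\to0$, we have $Ks=o(\gamma)$. Choose $I_{n+2}$ to place the two populations symmetrically about $d$. One is then entirely above the threshold and the other entirely below.

If $\gamma\ge\beta/3$, their means already differ by at least $\beta/4$. Otherwise, one step later the mean of the upper population minus that of the lower is
\[
\big(1+G'(d)-\gamma^2/4-\epsilon\big)\gamma-\beta+o(1)\le-\beta/2 .
\]
The modulus of this difference is at most $\beta+o(1)$, and each population has spread at most $\epsilon\beta+o(1)$. So $I_{n+3}$ can be chosen to keep both in $\mathcal S$. All drives used are bounded independently of $K$.
\end{proof}

By part (a), such a description has an error of at least $\beta/2-o(1)$ on one of two admissible drives. This proves the lower bound in Theorem~\ref{th:dim}.

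\begin{proof}[Proof of Theorem~\ref{th:bits}]
Choose $\omega\in(0,1)$ with $\beta(1-\omega)>2\delta$, and an integer $Q$ with $Q^\omega\ge4$. Put $\Lambda=\lfloor(K-2)/Q\rfloor$. Among the words of length $\Lambda$ over $Q$ letters, at most $2^\Lambda Q^{(1-\omega)\Lambda}$ agree with a given word in $\omega\Lambda$ or more places. Greedy selection therefore yields at least $(Q^\omega/2)^\Lambda\ge2^\Lambda$ words, any two of which agree in fewer than $\omega\Lambda$ places.

Take $\Lambda$ disjoint groups of $Q$ addresses in $\{2,\dots,K-1\}$. A word selects one address from each group, and we write the uniform distribution on the selected set. If $Z_n$ takes fewer than $2^\Lambda$ values, two words give the same $Z_n$. Reading the set of the first gives $P_{n'}=1$ for that word and $P_{n'}<\omega$ for the other. By \eqref{eq:read}, the mean potentials then differ by more than $2\delta$. Finally, $\Lambda\ge c_1\min(T,\sigma^{-\alpha})$ with $c_1=c_0/Q$ when $K$ is large.
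\end{proof}

\section{Summary and discussion} \label{sec:Summary}

For the population \eqref{eq:pop}, in the range \eqref{eq:range} and with weak bounded noise, the threshold term decides whether a few variables can describe the response to all admissible stimuli. Without it, five variables give a clamped error $O(\sigma^4)$. With it, however small the jump, the number of variables needed for a fixed error below $\beta/2$ is proportional to the horizon up to $T=\sigma^{-\alpha}$. On longer horizons it lies between two powers of $1/\sigma$. This occurs although the neurons are identical and every branch of their dynamics contracts.

A first sign of the difficulty is visible within the Gaussian closure. When the cloud straddles the threshold, the variance of the potential receives the term $\beta^2P_n(1-P_n)$. In \cite{FMBN17} this term is discarded as a finite-size effect. The quantity of order $1/N$ computed there is the variance of the population average of $H$, whereas the variance of $H$ across the population survives as $N\to\infty$. Theorem~\ref{th:aon} shows that neither restoring this term nor adding a fixed number of cumulants gives a model valid for all admissible stimuli as $\sigma\to0$.

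The results have definite limits. The exponents $\alpha$ and $2$ in \eqref{eq:main} do not match, and the upper bound $O(\sigma^{-2})$ counts variables that determine the response without providing a closed recursion for them. Our $\alpha$ is small, and we make no quantitative claim at the noise levels simulated in \cite{FMBN17}. The stimuli are finely tuned, so the theorems are compatible with the good agreement found there for unforced regimes and simple pulses.

Determinism is essential as well. For any given admissible drive, the average of $N$ independent copies of \eqref{eq:one} estimates $X_n$ with root-mean-square error at most $N^{-1/2}$, whatever $n$ and $\sigma$. In this weaker sense, a stochastic model with $O(\delta^{-2})$ variables handles each stimulus in the clamp. A reduction of this population whose size stays bounded as $\sigma\to0$ must therefore either restrict its inputs or retain randomness. Determining the best exponent, and finding analogues of Lemma~\ref{lem:switch} for other map neurons, remain open problems.

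\section{Appendix}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:dim}]
The past drive, padded with zeros, is an exact description with $T$ variables.

For the second bound, note that \eqref{eq:one} and admissibility confine $(x_n,v_n)$ to a fixed bounded box. Cover it by $O(\rho^{-2})$ half-open squares of side $\rho$, on each of which $H(x-d)$ is constant. Let $Z_n$ list their probabilities. This is continuous in the drive, because $x_n$ has no atoms for $n\ge1$, $v_n$ has no atoms for $n\ge2$, and $x_0,v_0,v_1$ do not depend on the drive.

Consider two admissible drives of length $n'$ that have the same $Z_n$ and agree from time $n$ on. Couple the two neurons so that they occupy the same square at time $n$. Their means then differ by $O(\rho)$ at times $n$ and $n+1$.

Write $(\Delta x,\Delta v)$ for their difference. Shifting one noise variable by $O(\rho/\sigma)$ relative to the other makes $\Delta x_{n+1}=\Delta v_{n+1}/\epsilon=O(\rho)$, and hence $\Delta v_{n+2}=0$. The noise density has bounded variation, so a maximal coupling achieves this shift except with probability $O(\rho/\sigma)$. The density of $x_{n+1}$ is $O(1/\sigma)$, so the neurons then lie on opposite sides of $d$ with probability $O(\rho/\sigma)$. If they lie on the same side, a second shift of the same order gives $\Delta x_{n+2}=0$. From then on use the same noise for both.

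Since $|x|\le1$ on $\mathcal S$, the two values of $X_{n'}$ differ by $O(\rho/\sigma)$, uniformly in $n$ and $n'$. Take $\rho$ to be a small multiple of $\delta\sigma$. The value of $X_{n'}$ for any one admissible drive compatible with $(Z_n,u_n,\dots,u_{n'-1})$ is then a prediction of accuracy $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Let $F_u$ be the noiseless map \eqref{eq:one} with $\beta=0$. Let $\bar z_n$ and $\Sigma_n$ be the mean and the covariance matrix of $z_n=(x_n,v_n)$, and let $\mathbf e=(1,0)^{\mathsf T}$. All estimates below are uniform in time and in the admissible drive.

In one step, the difference of two independent neurons is multiplied by some $A(\lambda)$ with $|\lambda|\le0.9$ and receives a noise term $O(\sigma)$. By Lemma~\ref{lem:contr}, $\zeta_n=z_n-\bar z_n$ is $O(\sigma)$ almost surely. With $A_n=A(G'(X_n))$, Taylor's formula gives
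\[
\zeta_{n+1}=A_n\zeta_n+\sigma\xi_n\mathbf e
+\Big\{\tfrac12G''(X_n)\big[(\zeta_n^x)^2-\Sigma_n^{xx}\big]-(\zeta_n^x)^3+E[(\zeta_n^x)^3]\Big\}\mathbf e .
\]
Applying Lemma~\ref{lem:contr} again, $\zeta_n$ is a linear function of the noise, of size $O(\sigma)$, plus a remainder $O(\sigma^2)$. The linear part has a symmetric law, so all third moments of $\zeta_n$ are $O(\sigma^4)$. Consequently
\begin{align}
\bar z_{n+1}&=F_{u_n}(\bar z_n)+\tfrac12G''(X_n)\Sigma_n^{xx}\,\mathbf e+O(\sigma^4),\nonumber\\
\Sigma_{n+1}&=A_n\Sigma_nA_n^{\mathsf T}+\sigma^2\mathbf e\mathbf e^{\mathsf T}+O(\sigma^4). \label{eq:moments}
\end{align}
The Gaussian closure $(\hat z_n,\hat\Sigma_n)$ satisfies the same equations with remainders $0$ and $O(|\hat\Sigma_n|^2)$, as long as its variables are bounded.

Let $e_n$ and $E_n$ be the errors of the mean and the covariance, measured in $\|\cdot\|_*$ and in the associated tensor norm. Both vanish at $n=0$. As long as $e_n,E_n\le\sigma^2$, we have $\hat\Sigma_n=O(\sigma^2)$, and $|G'|\le0.95$ between $X_n$ and $\hat X_n$. Lemma~\ref{lem:contr} then gives
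\[
E_{n+1}\le\theta^2E_n+C\sigma^4,\qquad e_{n+1}\le\theta e_n+CE_n+C\sigma^4 .
\]
These inequalities bound both errors by a constant times $\sigma^4$. For small $\sigma$ this is below $\sigma^2$, so the bound holds for all $n$ by induction.

Under a prescribed current, the closure is a polynomial map of its five variables and of $I_n$. By \eqref{eq:moments}, the true moments satisfy it up to $O(\sigma^4)$ at each step. The map is Lipschitz on bounded sets, so the error after $j$ steps is at most $C_j\sigma^4$.
\end{proof}

\end{document}
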